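# UNIFORM VALUE OF FINITE SEMI-MARKOV GAMES WITH CONTRACTING RECURSIVE DISCOUNT RATES AND THE EXACT THRESHOLD FOR FADING MEMORY

Claude

*Autonomous unpublished manuscript*

We study the vanishing discount problem for zero-sum semi-Markov games with finite state and action sets, in which the discount rate follows a controlled contracting recursion and enters the transition law. If the transition probabilities have rate-independent supports and are Hölder continuous in the rate, then, under mild conditions on costs and sojourn times, the uniform value exists. No ergodicity is assumed. Continuity cannot replace Hölder continuity.

Both facts follow from an exact criterion. Let a positive nonincreasing sequence $\beta_m$ bound the total influence, on the logarithms of the transition probabilities, of what happened at least $m$ stages ago. All games with finite state and action sets obeying this bound have a uniform value if and only if $\sum_m m^{-2}\log(1/\beta_m)=\infty$. When the series converges, even the limit of the discounted values may fail to exist.

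*Keywords:* semi-Markov games, recursive discount rates, uniform value, fading memory, $\epsilon$-optimal policies

*Classification:* 91A15, 90C40, 93E20

## 1. INTRODUCTION

Control models with a variable discount rate were studied in [7] for random rates and in [5] for recursive ones. García and González-Hernández [6] treated the semi-Markov case, where the decisions move the rate and the rate acts on the transition law. Their motivation was an agent large enough to influence the rate, and they studied optimal and $\epsilon$-optimal policies for rates bounded away from zero.

We consider the long-run problem for this model, with one such agent or two competing ones. All rates are multiplied by a small number $\lambda$. Does the normalized value converge as $\lambda\to0$? Is there one policy that is $\epsilon$-optimal for all small $\lambda$?

For finite games with a constant rate, these are the theorems of Bewley and Kohlberg [2] and Mertens and Neyman [11]. A recursive rate makes the state space infinite. General results are then available for one controller [12], but for two players the limit can fail once finiteness is dropped [17, 18]. Positive results use additional structure, such as commutativity [16], acyclicity [10], or a Doeblin condition on a hidden state [3]. Weak ergodicity of a hidden state is not enough [3, Theorem 6.4].

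The structure used here is that a contracting recursion forgets its past. The game is thus a game with finitely many states whose transition law has fading memory. We measure memory by a positive nonincreasing sequence $\beta=(\beta_m)$ (Definition 2.3). Our main result, Theorems 4.1 and 5.1, is that the following statements are equivalent for games with finite state and action sets.

- Every game with memory $\beta$ has a uniform value.
- In every game with memory $\beta$ the discounted values converge.
- The sequence satisfies
$$\sum_{m\ge1}\frac{\log(1/\beta_m)}{m^2}=\infty. \tag{1}$$

So every exponential rate of forgetting suffices, and so does $e^{-m/\log m}$, while $e^{-m/\log^2m}$ does not. Condition (1) has the form of the classical quasianalyticity condition. It is much stronger than what uncontrolled chains with infinite memory [4] need for uniqueness of the stationary law, where square summable variations suffice and the exponent 2 is sharp [1, 9].

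The closest earlier tool is Solan's theorem [14]. It bounds the effect of a relative perturbation of the transitions, uniformly in the discount, with a constant proportional to the number of states. Truncating the memory at length $n$ creates exponentially many states, so that bound only reaches very strong contractions. Theorem 3.2 replaces the count of states by an entropy argument.

Examining the points where two value functions differ most is a standard device of the operator approach [13]. In our counterexample, the alternating waiting times follow the oscillation mechanism of [15, 17, 18], and the code is of Toeplitz type [8]. The new ingredient there is a system of accounts that makes arbitrarily small biases accumulate.

Section 2 describes the model and its representation as a game with fading memory. Section 3 proves an approximation by finite memory that is uniform in the discount. Section 4 deduces the existence of the uniform value. Section 5 shows that (1) is necessary, and Section 6 applies both results to a mean-reverting rate.

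## 2. CONTROL MODEL

Consider
$$M=(X,A,B,K,R,Q,F,D,d),$$
where:

- $X$ is a finite set of states. The finite sets $A$ and $B$ contain the actions of player 1, who maximizes the cost, and player 2, who minimizes it. The elements $e=(x,a,b)$ of $E:=X\times A\times B$ are called *letters*.
- $K$ is a compact subset of a Euclidean space. The first coordinate $\bar r$ of $r\in K$ is positive and is the discount rate. The other coordinates, if any, are further factors.
- $R:E\times K\to K$ is the recursion.
- $Q(y\mid e,r)$ is the transition law on $X$.
- $F(\cdot\mid e,r,y)$ is the law on $(0,\infty)$ of the sojourn time. The mean sojourn time given $(e,r)$ is $\tau(e,r)$.
- $D(e,r)$ is the immediate cost and $d(e,r)$ is the holding cost.

As in [6, equation (1)], $R$ may be the conditional expectation of a function of the rate and the sojourn time. There is a single controller when $A$ is a singleton.

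**Assumption 2.1.** There are $\vartheta\in(0,1)$ and $C,\alpha>0$ such that, for all $e,y,r,r'$:

(a) $|R(e,r)-R(e,r')|\le\vartheta|r-r'|$.

(b) $Q(y\mid e,r)\le \exp(C|r-r'|^\alpha)\,Q(y\mid e,r')$.

(c) $D$, $d$ and $\tau$ are continuous in $r$, and the sojourn times have uniformly bounded second moments.

Condition (b) says that each transition probability is either identically zero, or positive and Hölder continuous in $r$.

### 2.1. Interpretation and policies

At stage $t=1,2,\dots$ the players know $(x_t,r_t)$ and choose $a_t,b_t$ simultaneously. Put $e_t=(x_t,a_t,b_t)$. The state $x_{t+1}$ and the sojourn time $\delta_t$ are drawn from $Q$ and $F$, and $r_{t+1}=R(e_t,r_t)$. A policy chooses actions at random, given the whole observed history.

With $T_t=\sum_{s\le t}\bar r_s\delta_s$, the normalized cost is
$$J_\lambda=\lambda\,\mathbb E\sum_{t\ge1}e^{-\lambda T_{t-1}}\Big[D(e_t,r_t)+d(e_t,r_t)\int_0^{\delta_t}e^{-\lambda\bar r_ts}\,ds\Big]. \tag{2}$$

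**Definition 2.2.** Fix the initial condition. A number $V$ is the *uniform value* if for every $\epsilon>0$ there are $\lambda_0>0$ and policies $\pi^1_\epsilon,\pi^2_\epsilon$ such that
$$J_\lambda(\pi^1_\epsilon,\pi^2)\ge V-\epsilon,\qquad J_\lambda(\pi^1,\pi^2_\epsilon)\le V+\epsilon$$
for all $\lambda\le\lambda_0$ and all policies $\pi^1,\pi^2$.

In particular, the discounted values then converge to $V$.

### 2.2. Games with fading memory

Let $H$ be the space of left-infinite sequences of letters, called *pasts*, with the product topology. A *game with fading memory* is given by a transition law $Q(\cdot\mid h)$ on $X$, for $h\in H$, and continuous functions $g:H\to\mathbb R$ and $\rho:H\to(0,\infty)$.

Play starts from a past $h_0$ and a state $x_1$. At stage $t$ the past becomes $h_t=h_{t-1}e_t$, and $x_{t+1}$ has law $Q(\cdot\mid h_t)$. With $S_t=\sum_{s\le t}\rho(h_s)$, the cost is
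$$I_\lambda=\mathbb E\sum_{t\ge1}\big(e^{-\lambda S_{t-1}}-e^{-\lambda S_t}\big)g(h_t). \tag{3}$$
For $\rho\equiv1$ this is the usual normalized discounted cost.

The game is a uniform limit of finite games, so it has a value $V_\lambda(h_0,x_1)$. Definition 2.2 applies with $I_\lambda$ in place of $J_\lambda$. The weights in (3) add up to one, so we may rescale to $0\le g\le1$.

**Definition 2.3.** Let $\operatorname{var}_m$ be the least number such that $Q(y\mid h)\le e^{\operatorname{var}_m}Q(y\mid h')$ for all $y$ and all pasts $h,h'$ with the same last $m$ letters. Given real numbers $\beta_1\ge\beta_2\ge\dots>0$, the game has *memory* $\beta$ if
$$\sum_{k\ge m}\operatorname{var}_k\le\beta_m,\qquad m\ge1.$$

In particular, the support of $Q(\cdot\mid h)$ then depends only on the last letter of $h$.

**Proposition 2.4.** Suppose Assumption 2.1 holds, and fix $(x_1,r_1)$. There is a game with memory $\beta_m=C'\vartheta^{\alpha m}$ that generates the letters of $M$ and satisfies $J_\lambda-I_\lambda\to0$ as $\lambda\to0$, uniformly in the policies. What a policy guarantees in this game, it guarantees in $M$ up to $o(1)$.

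*Proof.* Add an unreachable state whose letters $e$ satisfy $R(e,\cdot)\equiv r_1$ and carry constant data. Let $h_0$ consist of such letters. By (a), the limit
$$r(\dots e_{-1}e_0)=\lim_{k\to\infty} R(e_0,R(e_{-1},\dots R(e_{-k},r)\dots))$$
exists and does not depend on $r$. Moreover $r_t=r(h_{t-1})$. At the past $he$ define $Q$, $\rho=\bar r\tau$ and $g=(D+d\tau)/\rho$ by evaluating the data of $M$ at $(e,r(h))$. Then $\operatorname{var}_m\le C(\vartheta^{m-1}\operatorname{diam}K)^\alpha$, which gives the memory bound.

By (c), the bracket in (2) has conditional mean $\rho(h_t)g(h_t)+O(\lambda)$. The process $T_t-S_t$ is a martingale with $\mathbb E|T_t-S_t|=O(\sqrt t)$. For some $c>0$ and all small $\lambda$, both $\mathbb Ee^{-\lambda T_t}$ and $e^{-\lambda S_t}$ are at most $e^{-c\lambda t}$. Hence
$$|J_\lambda-I_\lambda|=O\Big(\lambda+\lambda\sum_t\min\{\lambda\sqrt t,\,e^{-c\lambda t}\}\Big)\to0.$$

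Finally, against a policy that ignores the sojourn times, the opponent could simulate them privately from $F$. Observing them therefore gives no advantage for the cost (3). □

**Lemma 2.5.** Let $g,g'$ take values in $[0,1]$, with $|g-g'|\le\epsilon_1$, and let $\rho\le\rho'\le(1+\epsilon_2)\rho$. On every play, the sums in (3) for $(g,\rho)$ and $(g',\rho')$ differ by at most $\epsilon_1+\epsilon_2$.

*Proof.* The weight of stage $t$ is $e^{-\lambda S_{t-1}}(1-e^{-\lambda\rho(h_t)})$. Passing to $\rho'$ does not increase the first factor, and by concavity it multiplies the second by at most $1+\epsilon_2$. Both systems of weights add up to one, so their total variation distance is at most $\epsilon_2$. □

## 3. THE FINITE MEMORY APPROXIMATION

In this section the game has memory $\beta$ and $0\le g\le1$. We also assume that $g$ and $\rho$ depend only on the last $2^{j_0}$ letters, where $j_0\ge1$.

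### 3.1. Dynamic programming equations

Fix $n\ge2^{j_0}$. For each word $w\in E^n$ choose a past $h_w$ ending in $w$, and consider the polytope of probability vectors
$$\mathcal P(w)=\big\{p:\ e^{-\operatorname{var}_n}Q(\cdot\mid h_w)\le p\le e^{\operatorname{var}_n}Q(\cdot\mid h_w)\big\}.$$
It contains $Q(\cdot\mid h)$ for every $h$ ending in $w$.

A *position* $z$ consists of $n-1$ letters and a current state. Together with actions $a,b$, it determines a word $w=w(z,a,b)\in E^n$. If the next state is $y$, the next position is denoted by $wy$. Put $q(w)=1-e^{-\lambda\rho(w)}$, and let $u_\lambda$ solve
$$u_\lambda(z)=\operatorname*{val}_{a,b}\Big[q(w)g(w)+(1-q(w))\max_{p\in\mathcal P(w)}\sum_yp(y)u_\lambda(wy)\Big], \tag{4}$$
where val is the value of a matrix game. Let $v_\lambda$ solve the same equation with min in place of max.

Both operators are monotone contractions, so the solutions are unique and $0\le v_\lambda\le u_\lambda\le1$. In the original game, player 2 guarantees $u_\lambda$ by playing optimal mixed actions in (4). Player 1 likewise guarantees $v_\lambda$. Thus
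$$v_\lambda\le V_\lambda\le u_\lambda. \tag{5}$$

### 3.2. An estimate uniform in the discount

The next lemma limits how precisely a word can display its own label in all of its subwords.

**Lemma 3.1.** Let $W_1,\dots,W_P\in E^{2^k}$ and let $R_{j_0},\dots,R_{k-1}$ be positive integers. Suppose that $|p-p'|\le R_j$ whenever $W_p$ and $W_{p'}$ have a common subword of $2^j$ consecutive letters. Then
$$\sum_{j=j_0}^{k-1}2^{-j-1}\log\frac{P}{4R_j}\le\log|E|.$$

*Proof.* Write $\mathsf H$ for Shannon entropy. Choose $p$ uniformly, cut $W_p$ into blocks of length $2^j$, and choose one block uniformly. Let $\mathsf H_j$ be the entropy of this block.

Let $Y',Y''$ be the halves of the random block of length $2^{j+1}$. By concavity of entropy, $\mathsf H(Y')+\mathsf H(Y'')\le2\mathsf H_j$.

Put $G=\lceil p/R_j\rceil$, so that $\mathsf H(G)\ge\log(P/R_j)$. Given either half, $G$ has at most two possible values. Hence $\mathsf H(Y'\mid G)\le\mathsf H(Y')+\log2-\mathsf H(G)$, and the same holds for $Y''$. Therefore
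$$\mathsf H_{j+1}\le\mathsf H(G)+\mathsf H(Y'\mid G)+\mathsf H(Y''\mid G)\le2\mathsf H_j-\log\frac P{4R_j}.$$
Divide by $2^{j+1}$ and sum, using $\mathsf H_k\ge0$ and $\mathsf H_{j_0}\le2^{j_0}\log|E|$. □

**Theorem 3.2.** Let $0<\epsilon<1$, $k>j_0$ and $L=2^k\le n$, with $\beta_L\le1$. Suppose that
$$\sum_{j=j_0}^{k-1}2^{-j-1}\log\frac{\epsilon}{600\,\beta_{2^j}}>\log|E|,\qquad n\beta_n\le\frac{\epsilon\beta_L}{600}. \tag{6}$$
Then $u_\lambda-v_\lambda\le\epsilon$ for every $\lambda>0$.

*Proof.* Drop the index $\lambda$ and suppose that $\max(u-v)>\epsilon$. We attach long words to many supporting lines of the planar set $\{(u(z),v(z))\}$. We then show that a subword nearly determines the slope, which contradicts Lemma 3.1.

Put $P=\lceil1/\beta_L\rceil$, $N=4P+5$ and $\gamma=\epsilon/(2N)$. Then
$$\frac\epsilon{18}\le P\gamma\le\frac18,\qquad \frac{\epsilon\beta_L}{36}\le\gamma\le\beta_L,\qquad 2n\operatorname{var}_n\le\frac\gamma8. \tag{7}$$

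*Step 1: supporting lines.* Let $\mathcal S$ consist of the points $(u(z),v(z))$ and the diagonal of $[0,1]^2$. For $0\le i\le N$ put $t_i=1+i\gamma\le1+\epsilon/2$ and
$$\ell_i=\max_{(U,V)\in\mathcal S}(t_iU-V),\qquad \Delta_i(U,V)=\ell_i-t_iU+V.$$
We have $\Delta_i\ge0$ on $\mathcal S$. Since $\ell_i>\epsilon$, we also have $\Delta_i>\epsilon/2$ on the diagonal. So the maximum is attained at some position $z^i$. Let $\xi_i=u(z^i)$.

Evaluating at $z^l$ gives
$$\ell_i\ge\ell_l+(t_i-t_l)\xi_l. \tag{8}$$
Hence $\xi_0\le\dots\le\xi_N$. Combining (8) with $\Delta_l\ge0$ gives
$$\Delta_i(U,V)\ge(t_l-t_i)(U-\xi_l),\qquad(U,V)\in\mathcal S. \tag{9}$$

*Step 2: two laws.* Let $2^{j_0}\le m\le n$. Call two positions $z,z'$ *$m$-close* if they have the same state and the same last $m-1$ letters.

Starting from $z_0=z$ and $z'_0=z'$, extend both positions by the same letters as follows. At step $s$, player 1 uses a mixed action that is optimal for $u$ at $z_s$. Player 2 uses one that is optimal for $v$ at $z'_s$. The resulting words $w,w'$ have the same values of $q$ and $g$. With probability $q(w)$ the process stops. Otherwise a common next state is drawn.

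Under the law $\mathbb P$, this state is drawn from a maximizing $p\in\mathcal P(w)$ in (4). Under the law $\mathbb P'$, it is drawn from a minimizing $p\in\mathcal P(w')$ in the equation for $v$.

Let $Z_s=(U_s,V_s)$ equal $(u(z_s),v(z'_s))$ while the process runs, and $(g(w),g(w))$ once it has stopped at $w$. Then $U_s$ is a $\mathbb P$-submartingale and $V_s$ is a $\mathbb P'$-supermartingale. The two positions agree after $n$ steps, so $Z_n\in\mathcal S$. If $z=z'$, then $Z_s\in\mathcal S$ for all $s$.

At step $s$, the two laws of the next state differ by a factor of at most $\exp(2\operatorname{var}_n+\operatorname{var}_{m+s})$. The term $\operatorname{var}_{m+s}$ is absent if $z=z'$. By (7), on the first $n$ steps we have $|d\mathbb P/d\mathbb P'-1|\le\theta$, where
$$\theta=e^{\beta_m+\gamma/8}-1\ \text{ in general},\qquad\theta=e^{\gamma/8}-1<\gamma/6\ \text{ if }z=z'.$$

For a stopping time $T\le n$ and a real number $\xi$, it follows that
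$$U_0-\xi\le\mathbb E(U_T-\xi)\le\mathbb E'(U_T-\xi)+\theta\,\mathbb E'|U_T-\xi|.$$
Since $V_0\ge\mathbb E'V_T$ and $t_i\le3/2$, we obtain
$$\Delta_i\big(u(z),v(z')\big)\ge\mathbb E'\Big[\Delta_i(Z_T)-\tfrac32\theta\,|U_T-\xi|\Big]. \tag{10}$$

*Step 3: long words.* Call a position $z$ *$i$-good* if
$$\xi_{i-3}<u(z)<\xi_{i+3},\qquad\Delta_i(u(z),v(z))\le\tfrac12\big(\xi_{i+3}-u(z)\big).$$
Put $f_i=\xi_{i+1}-\xi_{i-1}$. We claim that if $f_{i+2}\ge f_i$ or $f_{i-2}\ge f_i$, then there is a path $z_0,z_1,\dots,z_L$ on which $z_1,\dots,z_L$ are $i$-good.

Suppose first that $f_{i+2}\ge f_i$. Run Step 2 from $z=z'=z^i$, and let $T$ be the first $s\ge1$ such that
$$U_s-\xi_{i-1}\le4\Delta_i(Z_s)/\gamma. \tag{11}$$
This inequality holds on the diagonal, where its right side exceeds 1.

Assume that $T\le L$ almost surely. By (9) with $l=i-1$ and by (11), we have $|U_T-\xi_{i-1}|\le4\Delta_i(Z_T)/\gamma$. Then (10) gives
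$$0\ge(1-6\theta/\gamma)\,\mathbb E'\Delta_i(Z_T),$$
so $\Delta_i(Z_T)=0$ almost surely. But the process stops at the first step with positive probability, and then $T=1$ and $\Delta_i(Z_T)>0$. This is a contradiction.

Hence there is a path, necessarily not stopped, on which (11) fails for $s=1,\dots,L$. Let $(U,V)$ be one of these points, and put $\eta=U-\xi_{i-1}$. Then $0\le\Delta_i(U,V)<\gamma\eta/4$. By (9) with $l=i+1$, we get $\eta-f_i<\eta/4$, that is, $f_i>3\eta/4$. Therefore
$$\xi_{i+3}-U\ge2f_i-\eta>\eta/2,$$
and the position is $i$-good.

If $f_{i-2}\ge f_i$, replace the left side of (11) by $\xi_{i+1}-U_s$ and put $\eta=\xi_{i+1}-U$. The same argument gives $0\le\Delta_i<\gamma\eta/4$ and $U-\xi_{i-3}>\eta/2$. Since $\xi_{i+3}-U\ge\eta$, the position is again $i$-good. This proves the claim.

For each $p=1,\dots,P$, the claim applies to at least one index $i_p\in\{4p,4p+2\}$. Let $W_p\in E^L$ be the word of letters played along its path.

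*Step 4: close positions have close slopes.* Let $z$ be $i$-good and $z'$ be $i'$-good, with $i\ge i'$, and let them be $m$-close. We show that
$$i-i'<7+3\theta/\gamma. \tag{12}$$
We may assume that $i-i'\ge8$. Put $l=\lfloor(i+i')/2\rfloor$ and $\sigma=(l-i'-3)\gamma$, so that
$$(i-i'-7)\gamma/2\le\sigma\le1/4.$$
Write $U=u(z)$ and $(U',V')=(u(z'),v(z'))$. Then $U'<\xi_{i'+3}\le\xi_l\le\xi_{i-3}<U$.

By (8), $\ell_l-\ell_{i'}\le(t_l-t_{i'})\xi_l\le(t_l-t_{i'})U$. Since $z'$ is $i'$-good,
$$\Delta_l(U,V')\le\Delta_{i'}(U',V')-t_{i'}(U-U')\le-\tfrac12(U-U'). \tag{13}$$

On the other hand, apply (9) to $\Delta_l$ with the indices $i-3$ and $i'+3$. Every $(\tilde U,\tilde V)\in\mathcal S$ satisfies
$$\Delta_l(\tilde U,\tilde V)\ge\sigma\operatorname{dist}(\tilde U,[U',U])\ge\sigma|\tilde U-\xi_l|-\sigma(U-U').$$
If $\sigma\ge3\theta/2$, then (10) with $T=n$ and $\xi=\xi_l$ gives $\Delta_l(U,V')\ge-\frac14(U-U')$. This contradicts (13). So $\sigma<3\theta/2$, which proves (12).

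*Step 5: conclusion.* Suppose that $W_p$ and $W_{p'}$ have a common subword of length $m=2^j$, with $j_0\le j<k$. The positions at which its last letter is played are $m$-close, and they are $i_p$-good and $i_{p'}$-good respectively.

If $\beta_m\le1/2$, then $\theta\le2\beta_m+\gamma/4$. By (12) and $\gamma\le\beta_m$,
$$4|p-p'|\le|i_p-i_{p'}|+2<10+6\beta_m/\gamma\le16\beta_m/\gamma.$$
If $\beta_m>1/2$, the same bound on $|p-p'|$ follows from $P\gamma\le1/8$.

Thus Lemma 3.1 applies with $R_j=\lfloor4\beta_{2^j}/\gamma\rfloor$. By (7), $P/(4R_j)\ge\epsilon/(288\beta_{2^j})$. This contradicts (6). □

## 4. THE VANISHING DISCOUNT PROBLEM

We use the following form of the theorem of Mertens and Neyman [11]. Consider a zero-sum stochastic game with finitely many states and actions, all observed. Its normalized discounted values converge. For every $\epsilon>0$, each player has one policy that guarantees the limit, up to $\epsilon$, for all sufficiently small discount rates and for the expected average cost over all sufficiently long horizons.

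**Theorem 4.1.** Consider a game with memory $\beta$, where $\beta$ satisfies (1).

(a) For every $\epsilon>0$ there is $n$, independent of $\lambda$, with the following property. For each $\lambda>0$, both players have $\epsilon$-optimal policies that depend only on the current state and the last $n-1$ letters.

(b) As $\lambda\to0$, $V_\lambda$ converges uniformly on $H\times X$, and its limit is the uniform value. If $\rho\equiv1$, the policies in Definition 2.2 can be chosen to give the same guarantee for the expected average cost over all long horizons.

(c) Suppose that $\beta_m$, and the oscillations of $g$ and $\rho$ over pasts with the same last $m$ letters, decrease exponentially in $m$. Then $n=O(\log(1/\epsilon))$ suffices in (a).

*Proof.* Assume that $0\le g\le1$ and $\epsilon<1$. By uniform continuity, there are $g'$ and $\rho'$ as in Lemma 2.5, with $\epsilon_1=\epsilon_2=\epsilon$, that depend only on the last $2^{j_0}$ letters. We take $\rho'$ with rational values, and $\rho'\equiv1$ if $\rho\equiv1$. Let $u_\lambda,v_\lambda$ correspond to $(g',\rho')$.

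(a) By monotonicity, (1) is equivalent to $\sum_j2^{-j}\log(1/\beta_{2^j})=\infty$. So the first inequality of (6), and $\beta_L\le1$, hold for large $k$. Also $\liminf n\beta_n=0$, since otherwise $\log(1/\beta_n)\le\log n+O(1)$ and the series in (1) converges. So the second inequality of (6) holds for some $n\ge L$.

Theorem 3.2, Lemma 2.5 and (5) now give, for all $\lambda$,
$$v_\lambda-2\epsilon\le V_\lambda\le u_\lambda+2\epsilon\le v_\lambda+3\epsilon. \tag{14}$$
The policies that establish (5) are therefore $5\epsilon$-optimal.

(b) Write $\rho'(w)=k(w)/k_0$ with integers $k_0\ge1$ and $k(w)\ge2$. Define a finite game $\Gamma^+$ by expanding a stage with word $w$ into $k(w)$ stages, each with cost $g'(w)$. In the first of them the players choose $a$ and $b$. In the last, player 1 chooses a vertex $p$ of $\mathcal P(w)$, and the next state is drawn from $p$.

With discount factor $e^{-\lambda/k_0}$, the value of $\Gamma^+$ solves (4). By [11], $u_\lambda$ converges to some $u_0$, and player 2 has a policy in $\Gamma^+$ that guarantees $u_0+\epsilon$ for all small $\lambda$.

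Player 2 can use this policy in the original game. Write $Q(\cdot\mid h)=\sum_p\mu(p\mid h)\,p$ as a convex combination of the vertices. After observing $x_{t+1}=y$, player 2 privately draws a vertex $p$ with probability
$$\mu(p\mid h_t)\,p(y)/Q(y\mid h_t)$$
and treats it as the choice of player 1. Against any policy of player 1, the play then has the same law as in $\Gamma^+$ when player 1 follows that policy and chooses vertices from $\mu(\cdot\mid h_t)$. By Kuhn's theorem, this procedure is equivalent to a policy. It guarantees $u_0+3\epsilon$ for the original cost and all small $\lambda$.

Symmetrically, $v_\lambda\to v_0$, and one policy of player 1 guarantees $v_0-3\epsilon$ for all small $\lambda$. We have $u_0-v_0\le\epsilon$, there are finitely many positions, and $\epsilon$ is arbitrary. Together with (14), this proves uniform convergence and the existence of the uniform value.

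If $\rho\equiv1$, take $k(w)\equiv k_0=2$. The guarantees for average costs in $\Gamma^+$ then transfer in the same way.

(c) We can choose $2^{j_0}=O(\log(1/\epsilon))$ so that $g',\rho'$ exist and every term of the sum in (6) exceeds a positive constant independent of $\epsilon$. Then $k-j_0$ can be taken bounded, so $L=O(\log(1/\epsilon))$. Using an exact exponential bound for $\beta$, the second inequality of (6) holds for some $n=O(\log(1/\epsilon))$. □

**Corollary 4.2.** Under Assumption 2.1, the semi-Markov model $M$ has a uniform value for every initial pair $(x_1,r_1)$.

*Proof.* The sequence in Proposition 2.4 satisfies (1), so Theorem 4.1(b) applies. □

**Remark 4.3.** The contraction factor, the Hölder exponent and the dimension of $K$ are arbitrary. There may be absorbing states and several recurrent classes, and the uniform value may depend on both $x_1$ and $r_1$.

## 5. AN EXAMPLE WITHOUT LIMIT VALUE

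**Theorem 5.1.** Let $\beta_1\ge\beta_2\ge\dots>0$ and suppose that (1) fails. There is a game with memory $\beta$, with $\rho\equiv1$ and a cost $g\in\{0,1\}$ depending only on the current state, such that for some initial condition
$$\liminf_{\lambda\to0}V_\lambda\le0.35,\qquad\limsup_{\lambda\to0}V_\lambda\ge0.65.$$
All its nonzero transition probabilities lie in $[1/4,3/4]$.

The remote past will only bias a coin slightly. The players bet small stakes on the coin and keep their winnings on record by rewriting them periodically. Convergence of the series in (1) provides room for all the records.

### 5.1. Messages

**Lemma 5.2.** Let $\nu_j$, $j\ge4$, be positive integers with $\sum_j\nu_j2^{-j}<\infty$. There is a finite set $\Sigma$ of symbols and, for each $j$, a rule that reads the last $3\cdot2^j$ symbols of a sequence and delivers either nothing or a *level-$j$ message* of $\nu_j$ bits. These rules have two properties.

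(a) In any sequence, level-$j$ messages are delivered at least $2^j$ stages apart.

(b) A writer can arrange, simultaneously for all $j$, that level-$j$ messages are delivered exactly at the multiples $t$ of $2^j$, with content chosen freely just after stage $t-2^j$.

*Proof.* Let $\omega(t)$ be the parity of the exponent of 2 in the integer $t$, with $\omega(0)=0$. Any $2^{j+1}$ consecutive values of $\omega$ determine their times modulo $2^j$. Indeed, suppose the times are known modulo $2^i$, with $i<j$. Among four consecutive multiples of $2^i$, at least one has $\omega\not\equiv i\pmod2$, and any such time is a multiple of $2^{i+1}$.

A symbol consists of a clock bit and $k$ data bits, where $k\ge\sum_j\nu_j2^{-j}$. A *slot* of level $j$ is one of the $k$ data tracks, restricted to a residue class modulo $2^j$. Choose $\nu_j$ slots of each level, all disjoint, in increasing order of $j$. This is possible because the part still free is a union of level-$j$ slots of total density at least $\nu_j2^{-j}$.

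The level-$j$ rule checks whether the last $3\cdot2^j$ clock bits agree with $\omega$ on some interval ending at a multiple of $2^j$. If they do, it reads the level-$j$ slots in the last $2^j$ symbols, treating the current time as $0$ modulo $2^j$.

Two accepted intervals ending fewer than $2^j$ stages apart would assign different residues to the same $2^{j+1}$ clock bits. This proves (a). For (b), write $\omega(t)$ as the clock bit and write the contents in the slots. □

### 5.2. The game

We may assume that $\beta_1\le1$. For $j\ge4$ put
$$q_j=3j+\big\lceil\log_2(1/\beta_{2^{j+4}})\big\rceil,\qquad\eta_j=2^{-q_j},\qquad s_j=\prod_{i=4}^j\eta_i^2,\qquad c_j=\frac{\eta_js_j}{32}.$$
Then $\eta_j\le8^{-j}\beta_{2^{j+4}}$ and $\eta_{j+1}\le\eta_j/8$. Since (1) fails, $\sum_jq_j2^{-j}<\infty$.

A level-$j$ message has three entries:

- a *balance*, which is a multiple of $c_{j+1}$ in $[0,c_j)$;
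- a *transfer*, equal to $0$ or $c_j$;
- a bit that says whether the message is an *accusation*.

This takes $\nu_j=3q_{j+1}-q_j+2$ bits, so Lemma 5.2 applies.

At each stage, each player chooses a symbol of $\Sigma$ and a switch bit. Then a coin $\chi_t\in\{1,-1\}$ is tossed. The outcome $1$ favors player 1, and $-1$ favors player 2.

**Income.** For each level-$j$ accusation delivered at stage $t$, by either player, the player favored by $\chi_t$ wins the stake $s_j$. For $j\ge3$, the *level-$j$ income* of a player at stage $t$ is the sum of the level-$(j+1)$ stakes he wins and the transfer in his own level-$(j+1)$ message, if there is one.

**State and cost.** The state consists of the last coin, the last 48 symbols of each player, a *mode* in $\{0,1\}$, and a *score* in $c_4\mathbb Z\cap[-1,1]$.

- The switch bit of player 1 turns mode 0 into mode 1. That of player 2 turns mode 1 into mode 0.
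- The score moves by the level-3 income of player 1 minus that of player 2. It is truncated at $\pm1$ and remains there once it arrives.
- The cost is 1 at score $1$, is 0 at score $-1$, and equals the mode otherwise.

The next state is a function of the current letter and the coin.

**Offences.** A level-$j$ message delivered at stage $t$ is *false* if its balance plus its transfer exceeds the sum of the following two amounts:

- the balance in the sender's level-$j$ message at stage $t-2^j$, taken as zero if there is none;
- the sender's level-$j$ income during $(t-2^{j+1},t-2^j]$.

Delivering a false level-$j$ message is a *level-$j$ offence*. Ending a mode that has lasted fewer than $2^j$ stages is also a level-$j$ offence, for player 1 when $j$ is even and for player 2 when $j$ is odd.

A level-$j$ accusation at stage $t$ is *right* if the opponent committed a level-$j$ offence during $(t-2^{j+1},t-2^j]$. Otherwise it is *wrong*.

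**The coin.** The outcome $\chi_t=1$ has probability $(1+\zeta_t)/2$. Each level-$j$ accusation at stage $t$ adds $\eta_j$ to $\zeta_t$ if it is a right accusation by player 1 or a wrong one by player 2. Otherwise it adds $-\eta_j$. Thus $|\zeta_t|\le2\sum_j\eta_j\le1/2$.

Reading symbols from the actions, and coins and modes from the states, defines $\zeta$ on all of $H$.

In the initial past, at times $t\le0$, both players write the correct clock and null messages. The mode and the score are 0.

### 5.3. Proof of Theorem 5.1

*Memory.* The level-$j$ part of $\zeta_t$ involves offences in the last $2\cdot2^j$ stages. These involve incomes in the last $4\cdot2^j$ stages, and the incomes involve level-$(j+1)$ messages, each read from $6\cdot2^j$ symbols. So this part is determined by the last $2^{j+4}$ letters, and it is at most $2\eta_j$ in absolute value.

It follows that $\operatorname{var}_m\le8\sum_{j:\,2^{j+4}>m}\eta_j$, and
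$$\sum_{k\ge m}\operatorname{var}_k\le\sum_{j:\,2^{j+4}>m}2^{j+7}\eta_j\le\beta_m\sum_{j\ge4}2^{7}4^{-j}\le\beta_m.$$

*A policy of player 1.* Let $J$ be large and odd. Put $\lambda=\eta_J^{3/2}s_J$ and $t^*=\lceil5/\lambda\rceil$. As $J\to\infty$,
$$\frac{\lambda2^J}{\eta_Js_J}\to0,\qquad s_{J+1}t^*\to0. \tag{15}$$

Player 1 writes as in Lemma 5.2(b). At every level, his balance plus transfer equals exactly the largest amount that is not false. He accuses exactly when the accusation is right. He ends each period of mode 0 after $2^{J-1}$ stages.

Exact reporting is feasible. By Lemma 5.2(a), his level-$j$ income over $2^j$ stages is at most $c_{j+1}+2s_{j+1}\le c_j$, and it is a multiple of $c_{j+1}$. This policy commits no offence of any level $j\le J$. Fix any policy of player 2.

*Accounting.* Over the stages $1,\dots,t$, define:

- $Y_j(t)$, the level-$j$ income of player 1 minus that of player 2;
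- $G_j(t)$, the level-$j$ stakes won by player 1 minus those won by player 2;
- $N_j(t)$, the number of level-$j$ accusations by player 1.

Then $Y_{j-1}-G_j$ is the difference between the total level-$j$ transfers of the two players. Call the intervals $((i-1)2^j,i2^j]$ the *blocks* of level $j$.

The level-$j$ transfers of player 1 fall short of his income by at most $3c_j$, which accounts for one balance and two blocks of unreported income.

The level-$j$ transfers of player 2 exceed his income by at most $2c_j$ for each false message. To see this, sum over his messages. Their income intervals are disjoint by Lemma 5.2(a), and each balance is carried forward at most once.

Each block contains at most one level-$j$ message of player 2, and a false one is accused at the end of the next block. So there are at most $N_j+2$ false messages. Hence
$$Y_{j-1}\ge Y_j+G_j-2c_jN_j-7c_j.$$

Sum over $4\le j\le J$, and use $|Y_J(t)|\le3s_{J+1}t$ and (15). For large $J$ and $t\le t^*$,
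$$Y_3(t)\ge Z_t-\frac12,\qquad\text{where } Z_t:=\sum_{j=4}^J\big(G_j(t)-2c_jN_j(t)\big). \tag{16}$$

*Drift.* Condition on the history and on the actions at stage $t$. If no accusation of level at most $J$ is delivered, then $Z$ does not move. Otherwise let $l$ be the lowest level of an accusation.

All accusations of level at most $J$ favor player 1, so
$$\zeta_t\ge\eta_l-2\sum_{j>J}\eta_j\ge\eta_l/2.$$
The increment of $Z$ is $\chi_t\sigma-\pi$, where $s_l\le\sigma\le3s_l$ and $0\le\pi\le4c_l=\eta_ls_l/8$. Its conditional mean is at least $\eta_ls_l/4$, and its absolute value is at most $4s_l$.

We have $s_l\le\eta_l^2\le\eta_l/4096$, and $e^{-x}\le1-x+x^2$ for $|x|\le1$. Hence $e^{-10Z_t}$ is a supermartingale, and
$$\mathbb P\big(Z_t\le-1/2\text{ for some }t\big)\le e^{-5}.$$
The score equals $Y_3$ until it reaches $\pm1$. By (16), it reaches $-1$ within $t^*$ stages with probability at most $e^{-5}$.

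Let $T$ be the minimum of $t^*$ and the first $t$ with $|Y_3(t)|\ge1$. By (16), $Z_T\le2$. The drift bound then gives
$$\mathbb EN_J(T)\le\frac8{\eta_Js_J}. \tag{17}$$

*The cost.* Call a period of mode 0 *bad* if the next period of mode 1 lasts fewer than $2^J$ stages.

A period that is not bad has length $2^{J-1}$ and is followed by $2^J$ stages of mode 1. Since $\lambda2^J\to0$, the total weight in (3) of all such periods is at most $1/3+o(1)$.

A bad period is followed by a level-$J$ offence of player 2. Each block of level $J$ contains at most two switches by player 2. Consider the blocks containing the offences that follow bad periods begun by stage $T$. All but at most four of them have been accused by stage $T$. So there are at most $2(N_J(T)+4)$ such periods, each of weight at most $\lambda2^{J-1}$. By (15) and (17), their expected total weight is $o(1)$.

The stages after $t^*$ have total weight at most $e^{-5}$. Up to $t^*$, the cost is 0 only at score $-1$, or in mode 0 at a stage $t\le T$. Therefore
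$$V_\lambda\ge\frac23-2e^{-5}-o(1),$$
which exceeds $0.65$ for large odd $J$.

For even $J$, exchange the players and the modes. The same argument gives $V_\lambda\le0.35$ for large $J$. □

## 6. MEAN-REVERTING SEMI-MARKOV MODEL

Let $K=[d_1,d_2]$ with $d_1>0$, and let the law of the sojourn time depend only on the letter. Consider the recursion of [6, Section 5], now with an ideal level $\theta(e)\in K$ and a speed $\kappa(e)>0$ that depend on the state and the actions:
$$R(e,r)=\theta(e)+\big(r-\theta(e)\big)\int_0^\infty e^{-\kappa(e)s}\,F(ds\mid e). \tag{18}$$
Suppose that Assumption 2.1(c) holds, and that each function $Q(y\mid e,\cdot)$ is either identically zero or positive.

**Corollary 6.1.**

(a) If $Q$ is Hölder continuous in $r$, the uniform value exists for every initial pair.

(b) There is a model of this form, with $Q$ continuous in $r$, whose discounted values do not converge for some initial pair.

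*Proof.* (a) The maps (18) are contractions, and a positive Hölder function on $K$ has a Hölder logarithm. So Corollary 4.2 applies.

(b) Take the game of Theorem 5.1 with $\beta_m=e^{-\sqrt m}$. Let $K=[1,1.01]$, let all sojourn times equal 1, and let $\theta$ be injective. Choose a constant $\kappa$ so large that the intervals $R(e,K)$ are disjoint.

The map $h\mapsto r(h)$ of Proposition 2.4 is then a homeomorphism of $H$ onto a compact subset of $K$. For each $e$, the bias $\zeta(he)$ is therefore a continuous function of $r(h)$. Extend it continuously to $K$, with values in $[-1/2,1/2]$. This defines $Q$.

Put $r_1=r(h_0)$, $D=0$ and $d(e,r)=r\,g(e)$. Then (2) coincides with (3) for $\rho(h_t)=r_t\in[1,1.01]$. By Lemma 2.5, the values differ from those of Theorem 5.1 by at most $0.01$, so they do not converge. □
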